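\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathsf H}
\newcommand{\sN}{\mathsf N}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Affine geometry of trained ReLU networks]{Affine Geometry of Trained ReLU Networks:\\ Kac--Rice Formulas and the Redistribution of Switches}
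\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the affine geometry of wide deep ReLU networks after gradient descent in the feature-learning regime. Conditional on the training history and the preceding layers, a trained preactivation is still Gaussian, which gives an exact finite-width Kac--Rice formula. For every fixed training set, depth, step size and number of steps, we deduce a law of large numbers for the number of affine regions along any segment and for the measure of the kink set in higher dimensions. A trained network of width $n$ has order $n^k$ regions on any $k$-dimensional cube. We then solve the limiting dynamics for networks with mean-only batch normalization on a high-dimensional two-class Gaussian mixture. With $L$ hidden layers and after $t$ steps, the within-class switch count per neuron in layer $\ell$ has order $(\log t)^{-\ell/(L+1)}$. The between-class count tends to one, and these switches concentrate at the Bayes boundary with a Cauchy profile. An off-manifold control is unchanged in the first layer and decays at an intermediate rate in the others. In this model, we thus prove the layerwise redistribution observed by \"Ozkan and Hirsch.
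\end{abstract}

\maketitle

\section{Introduction}

The activation boundaries of a ReLU network cut its input space into pieces on which the network is affine. Following \"Ozkan and Hirsch \cite{OH}, we call a sign-changing zero of a hidden preactivation a \emph{switch} and a point of nondifferentiability of the output a \emph{scalar kink}. They compute the expected number of both at Gaussian initialization. They also find experimentally that training removes switches from segments within a class and adds switches to segments between classes, more strongly in deeper layers. They leave open whether their formulas have analogues after training, and their evidence for the redistribution is empirical.

Our first results give these analogues. All layers are trained by gradient descent, in the scaling where preactivations move by an amount of order one. For arbitrary training data, the switch count per neuron converges to a Kac--Rice integral, and with high probability every switch is a scalar kink. The number of regions has the same order as at initialization in every dimension. Our second result proves the redistribution, at every fixed depth and with its rates, for centered networks trained on a Gaussian mixture.

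Region counts have mostly been studied for extremal or random parameters. The maximal count is exponential in the depth \cite{MPCB}. Hanin and Rolnick \cite{HR1,HR2} show that a random network with $N$ neurons has on average $O(N^k)$ regions on a $k$-dimensional cube, and they observe that the count keeps this order during training. Their bounds require control of the conditional densities of the biases, which they do not establish for trained parameters. Explicit constants at initialization are given in \cite{KJK,OH}.

For trained deep networks, Humayun, Balestriero and Baraniuk \cite{HBB} report that regions migrate from the data to the decision boundary. Patel and Mont\'ufar \cite{PM} relate a local density of regions, smoothed by bias noise, to learned representations. For shallow univariate networks, Williams et al.\ \cite{WTS} describe the motion of the knots under gradient flow. We know of no earlier limit theorem for the region count of a deep network in the feature-learning regime.

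The limit of such a network at finitely many inputs is known from the Tensor Programs of Yang and Hu \cite{Y,YH}, which build on the Gaussian conditioning of \cite{B,BM}. This limit does not determine a zero count, because a preactivation could oscillate on scales that shrink with the width. We exclude such oscillations by showing that training leaves a nondegenerate Gaussian component in every neuron beyond the first layer, at every input. No noise is added to the algorithm or to the trained network.

Our solution of the mixture model uses the identity $\sigma(z)=(z+|z|)/2$. It is known to reduce shallow ReLU networks on symmetric data to linear ones \cite{LLWA,HC}, and deep ones from a structured low-rank initialization \cite{ZSL}. Here the initial weights are independent Gaussians and the hidden layers remain nonlinear, but the weights follow a deep linear network. We analyze that network in an orthonormal basis like the one of Chizat, Colombo, Fern\'andez-Real and Figalli \cite{CCFF}, using the balancedness argument of \cite{ACH,JT}.

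Section~\ref{sec:main} states the results, and Section~\ref{sec:overview} explains the mechanism. Section~\ref{sec:solution} gives the explicit solution and compares it with the experiment of \cite{OH}. The appendices contain the proofs.

\section{Model and main results}\label{sec:main}

Fix distinct inputs $x_1,\dots,x_m\in\R^d$ with labels $y_i\in\{\pm1\}$. The network has $L\ge2$ hidden layers of width $n$. On $\R^n$ we use the inner product $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$ and its norm $\|\cdot\|$, and $v\otimes u$ is the map $h\mapsto\langle u,h\rangle v$. A bar denotes an average over the training set. With $\sigma(z)=z_+$ and $h_\ell=\sigma(z_\ell)$, put
\begin{equation}\label{eq:forward}
\begin{gathered}
z_1(x)=W_1x+b_1,\qquad z_\ell(x)=W_\ell\check h_{\ell-1}(x)+b_\ell\quad(\ell\ge2),\\
f(x)=\langle a,\check h_L(x)\rangle+b_{\rm out}.
\end{gathered}
\end{equation}
In the \emph{plain model}, $\check v=v$. In the \emph{centered model}, $\check v=v-\bar v$ and all biases are held at zero. This is mean-only batch normalization \cite{SK} without trainable shifts.

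The initial parameters are independent centered Gaussians. The entries of $W_1$, $W_\ell$ $(\ell\ge2)$ and $a$ have variances $\gamma_1$, $\gamma_\ell/n$ and $1$, with $\gamma_\ell>0$. In the plain model, the entries of $b_\ell$ and $b_{\rm out}$ have variances $\beta_\ell>0$ and $1/n$.

We minimize $m^{-1}\sum_i\log(1+e^{-y_if(x_i)})$. With $r_i=y_i/(1+e^{y_if(x_i)})$, backpropagation reads
\begin{equation}\label{eq:backward}
g_{L,i}=\check r_ia,\qquad \delta_{\ell,i}=g_{\ell,i}\1\{z_\ell(x_i)>0\},\qquad g_{\ell-1,i}=W_\ell^*\check\delta_{\ell,i}.
\end{equation}
A step of size $\eta>0$ adds to $W_1$, $W_\ell$ and $a$, respectively,
\begin{equation}\label{eq:step}
\frac\eta m\sum_i\delta_{1,i}x_i^{\mathsf T},\qquad
\frac\eta m\sum_i\delta_{\ell,i}\otimes\check h_{\ell-1}(x_i),\qquad
\frac\eta m\sum_ir_i\check h_L(x_i).
\end{equation}
In the plain model it also adds $\eta\bar\delta_\ell$ to $b_\ell$ and $\eta\bar r$ to $b_{\rm out}$. The plain model is thus the network of \cite{OH}, with its output divided by $\sqrt n$, trained with step $n\eta$. This is the maximal-update scaling of \cite{YH}. A superscript $t$ denotes the value after $t$ steps.

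The limits are expressed through an infinite-width network. For $1\le\ell\le L$, let $\sH_\ell$ be the $L^2$ space of countably many independent standard Gaussian coordinates, divided into three infinite groups, and let $\sH_0=\R^d$. Choose linear isometries
\[
F_\ell:\sH_{\ell-1}\to\sH_\ell\quad(\ell\ge1),\qquad B_\ell:\sH_\ell\to\sH_{\ell-1}\quad(\ell\ge2),
\]
with ranges in the closed linear spans of the first and the second group, respectively. Initialize
\begin{equation}\label{eq:operators}
W_1=\sqrt{\gamma_1}\,F_1,\qquad W_\ell=\sqrt{\gamma_\ell}\,(F_\ell+B_\ell^*),\qquad b_{\rm out}=0,
\end{equation}
and let $b_\ell\in\sH_\ell$ and $a\in\sH_L$ be multiples of distinct coordinates of the third group, with the variances above. Equations \eqref{eq:forward}--\eqref{eq:step} then make sense verbatim. We write $Z,H,G,\Delta$ for the counterparts of $z,h,g,\delta$.

\subsection{One-dimensional sections}
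Let $I$ be a segment in $\R^d$, parametrized affinely by $s\in[0,1]$. Fix a number of steps $T\ge0$. Let $N_\ell(I)$ count the switches of layer $\ell$ in the interior of $I$ after $T$ steps, and let $R_n(I)$ count the scalar kinks there. Primes denote derivatives in $s$. Define
\[
\sN_1^T(I)=\Pp\big(Z_1^T(0)Z_1^T(1)<0\big),\qquad \sN_\ell^T(I)=\int_0^1\rho_\ell^T(s)\dd s\quad(\ell\ge2),
\]
where
\begin{equation}\label{eq:rho}
\rho_\ell^T(s)=p_{Z_\ell^T(s)}(0)\,\E\big[|(Z_\ell^T)'(s)|\;\big|\;Z_\ell^T(s)=0\big].
\end{equation}
The proof shows that this intensity is well defined and bounded.

\begin{theorem}[Scalar kinks after training]\label{thm:1d}
In the plain model, for every training set, every $\eta>0$ and $T\ge0$, and every segment $I$,
\[
\frac{N_\ell(I)}n\xrightarrow{\Pp}\sN_\ell^T(I)\qquad(1\le\ell\le L)
\]
as $n\to\infty$. Moreover, $R_n(I)=\sum_\ell N_\ell(I)$ with probability tending to one.
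\end{theorem}

The trained output therefore has $n\sum_\ell\sN^T_\ell(I)+o_\Pp(n)$ maximal affine intervals on $I$. The segment may pass through training inputs.

\subsection{Higher-dimensional sections}
Let $D\subset\R^d$ be a closed $k$-dimensional cube, $2\le k\le d$, and let $\mathcal R_n(D)$ be the kink set of $f^T|_D$ in its relative interior. Let $\mathrm d\mathfrak l$ be the invariant measure on lines in the affine hull of $D$, normalized so that Crofton's formula holds with constant one.

\begin{theorem}[Kink measure and regions after training]\label{thm:kd}
In the plain model, for every training set, $\eta$, $T$ and $D$,
\[
\frac1n\mathcal H^{k-1}(\mathcal R_n(D))\xrightarrow{\Pp}\sum_{\ell=1}^L\int\sN_\ell^T(D\cap\mathfrak l)\dd\mathfrak l .
\]
If $X_n$ is the number of activation regions in $D$, then $X_n/n^k$ and $n^k/X_n$ are bounded in probability. With probability tending to one, these regions are the affine regions of $f^T|_D$.
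\end{theorem}

\subsection{Redistribution}
A sign law needs an assumption on the data. For three collinear inputs labelled $+,-,+$, the within-class segment is the union of the two between-class segments, so it cannot lose switches while both of them gain some.

We take independent samples $x_i=y_i\mu+\xi_i$, with uniform labels, independent noise $\xi_i\sim N(0,I_d/d)$, and $|\mu|>0$ fixed. With fresh noise vectors $\xi,\xi'$, consider the held-out segments
\begin{equation}\label{eq:segments}
x(s)=\omega(s)\mu+(1-s)\xi+s\xi'.
\end{equation}
They are \emph{within-class} for $\omega=1$, \emph{between-class} for $\omega(s)=1-2s$, and an off-manifold \emph{control} for $\omega=0$. Limits are taken in probability, first as $n\to\infty$ and then as $m,d\to\infty$ with $m\le d/2$. The first limit is asserted for a set of data whose probability tends to one.

\begin{theorem}[Redistribution of switches]\label{thm:redistribution}
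Consider the centered model with $\gamma_1=1$ and $\gamma_\ell=2$ for $\ell\ge2$, and any $\eta>0$. After $t$ steps, $N_\ell/n$ converges on the three segments to deterministic numbers $\mathsf w_\ell(t)$, $\mathsf b_\ell(t)$ and $\mathsf c_\ell(t)$, the integrals of \eqref{eq:gaussian-kr}. The following hold in every layer.

\textup{(i)} The fraction of gates that differ between the two endpoints converges to $\vartheta_\ell(t)/\pi$ within a class and to $1-\vartheta_\ell(t)/\pi$ between classes, where
\[
\vartheta_\ell(t)<\vartheta_\ell(0)\qquad\text{for every }t\ge1 .
\]
The limiting switch intensity at $\mu+\xi$ in the direction $\xi'$ strictly decreases at every step.

\textup{(ii)} Put $\lambda_t=(\log t/(2|\mu|))^{1/(L+1)}$. Then $\mathsf c_1(t)=1/2$ for all $t$, and as $t\to\infty$,
\[
\mathsf w_\ell(t)\sim\frac{\lambda_t^{-\ell}}{\sqrt2\,\pi|\mu|},\qquad
\mathsf b_\ell(t)\to1,\qquad
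\mathsf c_\ell(t)\asymp\lambda_t^{-(\ell-1)} .
\]

\textup{(iii)} On the between-class segment, the image of the limiting switch measure under $s\mapsto\lambda_t(1-2s)$ converges in total variation to a centered Cauchy law. Its scale is $2^{-1/2}$ for $\ell\ge2$.
\end{theorem}

\section{Finite-network proof overview}\label{sec:overview}

\subsection{Conditional Kac--Rice after training}
For $\ell\ge2$, training uses $W_\ell^0$ only through the products $W_\ell^0h^t_{\ell-1}(x_i)$ and $(W_\ell^0)^*\delta^t_{\ell,i}$ with $t<T$. Let $\cF_1$ be generated by these products, for all layers, and by the initial values of $W_1$, $a$ and the biases. Let $\cF_\ell$ be generated by $\cF_1$ and $W_2^0,\dots,W_\ell^0$.

Let $\Pi_\ell$ and $P_\ell$ project orthogonally onto the spans of the $h^t_{\ell-1}(x_i)$ and of the $\delta^t_{\ell,i}$, $t<T$. The block $P_\ell^\perp W_\ell^0\Pi_\ell^\perp$ has never been used. Given $\cF_{\ell-1}$, the trained preactivation $z^T_{\ell,j}$ is therefore Gaussian, with some mean $M_j(x)$ and with covariance
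\begin{equation}\label{eq:cov}
\gamma_\ell\big(1-(P_\ell)_{jj}\big)\langle\psi(x),\psi(x')\rangle,\qquad \psi=\Pi_\ell^\perp\check h^T_{\ell-1}.
\end{equation}
Let $S$ and $Q$ be the conditional variances of its value and slope at $s$, and let $\Gamma$ be their covariance. If $S>0$ on $I$, its switch count satisfies
\begin{equation}\label{eq:kr}
\E[N_{\ell,j}(I)\mid\cF_{\ell-1}]=\int_0^1\frac{e^{-M_j^2/(2S)}}{\sqrt{2\pi S}}\,
\E_\zeta\Big|M_j'-\frac{\Gamma M_j}S+\sqrt{Q-\frac{\Gamma^2}S}\,\zeta\Big|\dd s,
\end{equation}
where $\zeta$ is standard Gaussian. This is a noncentered version of the identity in \cite{OH}; see \cite{AW} for the classical theory.

\subsection{Nondegeneracy and visibility}
Both factors in \eqref{eq:cov} must stay away from zero. This is needed for every neuron, since a single one could contribute order $n$ switches. We prove it by following new Gaussian randomness around the training loop. Each forward pass produces features outside the span of the earlier ones. These produce new backward signals, which in turn randomize the first layer for the next pass.

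For visibility, we show that gradient descent preserves absolute continuity. The generic geometry of \cite{OH} then applies to the trained parameters.

\subsection{The linear sector}
In the mixture model, centering removes the feature component common to both classes. What remains of $|Z|$ is an even function of the Gaussian coordinates. It is therefore annihilated by $B_\ell^*$ and by the learned part of the weights, while $F_\ell$ turns it into a new Gaussian variable. The preactivations stay Gaussian throughout training, and only the class signal is amplified.

\section{Affine geometry before and after training}\label{sec:solution}

\subsection{The explicit solution}
In the setting of Theorem~\ref{thm:redistribution}, consider the linear network $\theta=(w,W_2,\dots,W_L,a)$, started from $w^0=F_1\mu/|\mu|$, the operators \eqref{eq:operators} and $a^0$. Put
\begin{equation}\label{eq:linear}
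\begin{gathered}
u_1=|\mu|w,\qquad u_\ell=\tfrac12W_\ell u_{\ell-1},\qquad \Phi=\tfrac12\langle a,u_L\rangle,\\
\theta^{t+1}=\theta^t+\eta\tau_t\nabla\Phi(\theta^t),\qquad \tau_t=(1+e^{\Phi(\theta^t)})^{-1}.
\end{gathered}
\end{equation}
Operator increments carry the Hilbert--Schmidt norm. At a given time, let $p_\ell=\|u_\ell\|^2$, $\nu_1=1$, and
\begin{equation}\label{eq:nu}
\vartheta_\ell=\arccos\frac{p_\ell}{p_\ell+\nu_\ell},\qquad
\nu_{\ell+1}=\nu_\ell-\frac{(p_\ell+\nu_\ell)\sin\vartheta_\ell-p_\ell\vartheta_\ell}\pi .
\end{equation}
Put $\alpha_\ell(u)=\E|u+\sqrt{\nu_\ell}\,\zeta|$ for $u\in\R$. Let $\zeta_0,\zeta_1$ be orthonormal elements of $\ran F_1$ orthogonal to $w^0$. Along \eqref{eq:segments}, the limiting preactivations are
\begin{equation}\label{eq:solution}
\begin{gathered}
Z_\ell=\omega u_\ell+Y_\ell,\qquad Y_1(s)=(1-s)\zeta_0+s\zeta_1,\\
Y_{\ell+1}=2^{-1/2}F_{\ell+1}\big(Y_\ell+|Z_\ell|-\alpha_\ell(u_\ell)\big).
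\end{gathered}
\end{equation}
They are centered Gaussian processes, and $Y_\ell$ is independent of $u_\ell$. Their switch intensity is
\begin{equation}\label{eq:gaussian-kr}
\rho_\ell(s)=\frac{\sqrt{\|Z_\ell\|^2\|Z_\ell'\|^2-\langle Z_\ell,Z_\ell'\rangle^2}}{\pi\|Z_\ell\|^2}.
\end{equation}

\subsection{Comparison with the experiment}
For three hidden layers, \cite[Table 4]{OH} reports changes of about $-8$, $-27$ and $-48$ per cent within the malignant class, $+8$, $+10$ and $+30$ between classes, and $0$, $-10$ and $-18$ on the control.

The initialization benchmark \cite[(5.1)]{OH} lies strictly between zero and one switch per neuron in every layer. For large $t$, Theorem~\ref{thm:redistribution} puts the within-class count below this benchmark and the between-class count above it. It also gives a within-class decrease that strengthens with depth, a flat first layer on the control, and a deeper control that decreases more slowly than the within-class count.

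The ratio $\nu_\ell/p_\ell$ of within-class to between-class variance has order $\lambda_t^{-2\ell}$. This is a geometric law across layers of the kind observed by He and Su \cite{HS}.

\section{Discussion and limitations}
Theorems~\ref{thm:1d} and~\ref{thm:kd} hold for arbitrary data, but the depth, the sample size and the number of steps stay fixed as the width grows. We obtain no rates in $n$. For $k\ge2$ we determine the order of the region count and not its constant.

Theorem~\ref{thm:redistribution} uses both the centering and the symmetric mixture. We do not prove the sign pattern for the plain model or for Adam, which are used in \cite{OH}, so the comparison above is qualitative. Relative to the centered network at $t=0$, the between-class increase is proved for the endpoint statistic in (i); we do not claim that $\mathsf b_\ell(0)<1$ in every layer. The limit $t\to\infty$ is taken last.

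\appendix

\section{Proof of Theorem \ref{thm:1d}: one-dimensional sections}\label{app:1d}

We state five inputs and deduce the theorem from them. The inputs are proved in Appendix~\ref{app:aux}. The switch-count limit is proved for both models at once.

\begin{definition}\label{def:admissible}
In the plain model, every compact convex set $D\subset\R^d$ is \emph{admissible}. In the centered model, such a set is admissible if the following hold: $m\ge3$; the Gram matrix $K$ of the inputs is invertible; $K^{-1}\1$ has no zero entry; the infinite-width network has $\check r_i^t\ne0$ for all $i$ and $t<T$; and $D$ is disjoint from the span of the inputs.
\end{definition}

Call a pair $(X,Y)$ with $Y\in L^2$ \emph{$c$-regular} if, given some $\sigma$-field, it is jointly Gaussian and $X$ has variance at least $c>0$. Let $\kappa_\varepsilon$ be the triangular probability density on $[-\varepsilon,\varepsilon]$.

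\begin{lemma}[Rice functional]\label{lem:rice}
For a $c$-regular pair, the limit $\cK(X,Y)=\lim_{\varepsilon\to0}\E[|Y|\kappa_\varepsilon(X)]$ exists, and
\begin{equation}\label{eq:smoothing}
\cK(X,Y)\le C_c\|Y\|_2,\qquad \big|\cK(X,Y)-\E[|Y|\kappa_\varepsilon(X)]\big|\le C_c\,\varepsilon\|Y\|_2 .
\end{equation}
In particular, $\cK$ is continuous under $L^2$ convergence of $c$-regular pairs. If a continuous Gaussian process $X$ on $[0,1]$ has positive variance and is affine on the cells of a deterministic finite partition, its expected number of sign changes is $\int_0^1\cK(X(s),X'(s))\dd s$.
\end{lemma}

The right side of \eqref{eq:rho} means $\cK(Z^T_\ell(s),(Z^T_\ell)'(s))$.

\begin{proposition}[Conditional Kac--Rice formula]\label{prop:kr}
Let $\ell\ge2$. Given $\cF_{\ell-1}$, the matrix $W_\ell^T$ is the sum of an $\cF_1$-measurable matrix and a matrix distributed as $P_\ell^\perp\widetilde W\Pi_\ell^\perp$, where $\widetilde W$ is an independent copy of $W_\ell^0$. Consequently \eqref{eq:cov} holds, and so does \eqref{eq:kr} whenever $S>0$ on $I$.
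\end{proposition}

\begin{proposition}[Nondegeneracy]\label{prop:nondeg}
Let $D$ be admissible.

\textup{(i)} For each $\ell$, the $H_\ell^t(x_i)$ with $t<T$ are linearly independent. For $\ell\ge2$, so are the $\Delta^t_{\ell,i}$ with $t<T$.

\textup{(ii)} For $x\in D$, $\check H_\ell^T(x)$ is not in the span of the $H_\ell^t(x_i)$ with $t<T$.

\textup{(iii)} The variables $Z_\ell^t(x_i)$, $t<T$, and $Z_\ell^T(x)$, $x\in D$, have no atoms.

\textup{(iv)} For $\ell\ge2$ there is a $\sigma$-field given which $Z_\ell^T$ is a Gaussian field with variance bounded below on $D$ by a positive constant.
\end{proposition}

We say that finitely many vectors in $\R^n$ \emph{converge} to elements of $\sH_\ell$ if the joint empirical law of their coordinates converges to the joint law of these elements, in probability and in the quadratic Wasserstein distance. Inner products then converge, and $\max_jv_j^2/n\to0$ for each of the vectors $v$. We define slopes by the recursion $h'=z'\1\{z>0\}$, which is correct outside finitely many points of a segment.

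\begin{proposition}[Propagation]\label{prop:propagation}
Let $D$ be admissible. In each layer, the vectors computed in the first $T$ steps, together with the values and slopes of $z_\ell^T$ and $\check h_\ell^T$ at finitely many points of $D$, converge to their infinite-width counterparts.
\end{proposition}

\begin{lemma}[Absolute continuity]\label{lem:ac}
In the plain model, the parameter vector after $T$ steps has a Lebesgue density.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Let $I$ lie in an admissible set $D$. A first-layer neuron switches exactly when its endpoint values have opposite signs, so the case $\ell=1$ follows from Propositions~\ref{prop:nondeg}(iii) and~\ref{prop:propagation}.

Fix $\ell\ge2$ and write $z=z_\ell^T$, $Z=Z_\ell^T$. Let $\cE\in\cF_{\ell-1}$ be the event on which
\begin{equation}\label{eq:good}
\begin{gathered}
\max_j(P_\ell)_{jj}\le\frac1{2d},\qquad \inf_{x\in D}\|\psi(x)\|\ge c,\\
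\max_{q<\ell}\|W_q^T\|_{\rm op}+\big\|\E[W_\ell^T\mid\cF_{\ell-1}]\big\|_{\rm op}\le C .
\end{gathered}
\end{equation}
We claim that $\Pp(\cE)\to1$ for suitable $c,C>0$. The initial matrices have bounded operator norm with probability tending to one, and their increments are finite sums of rank-one maps with convergent norms. This gives the third condition.

The Gram matrix of the $\delta_{\ell,i}^t$ has an invertible limit. Hence, with probability tending to one, $(P_\ell)_{jj}\le Cn^{-1}\sum_{t,i}(\delta^t_{\ell,i})_j^2$, and this tends to zero uniformly in $j$.

The Gram matrix of the $h^t_{\ell-1}(x_i)$ also has an invertible limit. Thus $\|\psi(x)\|$ converges to the distance from $\check H^T_{\ell-1}(x)$ to the corresponding span. This distance is continuous in $x$ and positive. Since $\psi$ has bounded Lipschitz constant, a finite net of $D$ gives the second condition.

On $\cE$, each $z_j(s)$ has conditional variance bounded below, and $\E[\|z'(s)\|^2\mid\cF_{\ell-1}]$ is bounded. Proposition~\ref{prop:kr} and \eqref{eq:smoothing} give
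\[
\E\Big[\1_\cE\frac{N_\ell(I)}n\Big]=\int_0^1\E\Big[\1_\cE\frac1n\sum_j|z_j'(s)|\kappa_\varepsilon(z_j(s))\Big]\dd s+O(\varepsilon),
\]
uniformly in $n$. For fixed $\varepsilon$, the variable inside the last expectation is bounded in $L^2$ and converges in probability to $\E[|Z'(s)|\kappa_\varepsilon(Z(s))]$.

By Proposition~\ref{prop:nondeg}(iii) and dominated convergence, applied layer by layer, $s\mapsto Z(s)$ is continuously differentiable in $L^2$. By (iv), the pairs $(Z(s),Z'(s))$ are $c'$-regular for some $c'>0$. Letting $n\to\infty$ and then $\varepsilon\to0$ yields
\begin{equation}\label{eq:mean}
\E[\1_\cE N_\ell(I)/n]\longrightarrow\sN_\ell^T(I).
\end{equation}

To obtain concentration, fix a grid in $[0,1]$. Let $\widehat N$ count the pairs of a neuron and a grid interval for which the endpoint values have opposite signs. Then $\widehat N\le N_\ell(I)$ almost surely on $\cE$. The bounded variables $\widehat N/n$ converge to the expected number $\widehat\sN$ of sign changes of the polygonal interpolation $\widehat Z$ of $Z$. With \eqref{eq:mean}, this gives
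\[
\limsup_n\E\big[\1_\cE|N_\ell(I)/n-\sN^T_\ell(I)|\big]\le2|\sN^T_\ell(I)-\widehat\sN| .
\]
As the mesh tends to zero, $(\widehat Z,\widehat Z')$ is eventually $c'/2$-regular and converges to $(Z,Z')$ in $L^2$, uniformly in $s$. Lemma~\ref{lem:rice} gives $\widehat\sN\to\sN_\ell^T(I)$. Therefore
\begin{equation}\label{eq:L1}
\E\big[\1_\cE|N_\ell(I)/n-\sN^T_\ell(I)|\big]\longrightarrow0 .
\end{equation}

It remains to prove visibility in the plain model. By \cite[Lemmas A.2 and A.3]{OH}, the following holds for Lebesgue-almost every parameter vector: distinct neurons switch at distinct points of $I$, every scalar kink is a switch, and a switch is a scalar kink whenever each later layer has an active neuron at its location. By Lemma~\ref{lem:ac}, this holds almost surely after training. Proposition~\ref{prop:nondeg}(ii) and the net argument give $\inf_D\|h_\ell^T\|>0$ for all $\ell$ with probability tending to one. On that event $R_n(I)=\sum_\ell N_\ell(I)$.
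\end{proof}

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:rice}]
Let $M,M'$ be the conditional means of $X,Y$, let $S,Q$ be their conditional variances, and let $\Gamma$ be their conditional covariance. With $v=(u-M)/\sqrt S$, put
\[
J(u)=\frac{e^{-v^2/2}}{\sqrt{2\pi S}}\,\E_\zeta\Big|M'+\frac{\Gamma v}{\sqrt S}+\sqrt{Q-\Gamma^2/S}\,\zeta\Big| .
\]
The conditional expectation of $|Y|\kappa_\varepsilon(X)$ is $\int\kappa_\varepsilon J$. Since $|\Gamma|\le\sqrt{SQ}$ and $S\ge c$, the supremum and the Lipschitz constant of $J$ are at most $C_c(|M'|+\sqrt Q)$. This proves \eqref{eq:smoothing}, with $\cK=\E J(0)$. Continuity follows because the smoothed functional is continuous for each $\varepsilon$.

For the last assertion, consider one cell. The probability that $u$ lies between the two endpoint values is continuous in $u$, because these values have no atoms. The integral of $J(u)$ over the cell is also continuous. By a change of variables, both functions integrate against a test function $\phi$ to $\E\int\phi(X)|X'|\dd s$. Hence they agree at $u=0$. Summing over the cells finishes the proof, since the partition points are almost surely not zeros.
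\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kr}]
Reveal the products generating $\cF_1$ in the order in which training uses them. By \eqref{eq:step}, each vector to be multiplied is a function of what has already been revealed. Given the past, the next product is therefore a fixed linear observation of one Gaussian matrix. It determines the orthogonal projection of that matrix onto a subspace and leaves the complementary component independent.

By induction, given $\cF_1$, the blocks $P_\ell^\perp W_\ell^0\Pi_\ell^\perp$ are independent across layers and have the stated laws. The rest of $W_\ell^0$ and the increment $W_\ell^T-W_\ell^0$ are $\cF_1$-measurable. The function $\check h^T_{\ell-1}$ is $\cF_{\ell-1}$-measurable and piecewise affine. This gives \eqref{eq:cov}, and Lemma~\ref{lem:rice} gives \eqref{eq:kr}.
\end{proof}

The next two proofs use the following observation. If $X\in\sH_{\ell-1}$ depends on the second group of coordinates only through $B_\ell E_1,\dots,B_\ell E_q$, then
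\begin{equation}\label{eq:span}
B_\ell^*X\in\spn\{E_1,\dots,E_q\}.
\end{equation}
Indeed, if $E$ is orthogonal to this span, then $B_\ell E$ is centered and independent of $X$. The same statement holds for $F_\ell^*$ and the first group.

\begin{proof}[Proof of Proposition~\ref{prop:nondeg}]
Write $H^t_{\ell,i}=H^t_\ell(x_i)$, and similarly for $Z$. Induction along the training order, using \eqref{eq:step} and \eqref{eq:span}, gives for $\ell\ge2$
\begin{align}
Z_\ell^t(x)-\sqrt{\gamma_\ell}\,F_\ell\check H^t_{\ell-1}(x)&\in b_\ell^0+\spn\{\Delta^{t'}_{\ell,q}:t'<t,\ q\le m\},\label{eq:Zrep}\\
G^t_{\ell-1,i}-\sqrt{\gamma_\ell}\,B_\ell\check\Delta^t_{\ell,i}&\in\spn\{H^{t'}_{\ell-1,q}:t'\le t,\ q\le m\}.\label{eq:Grep}
\end{align}
For $\ell\ge2$, let $\cA_\ell^t$ be generated by the third group and by all $F_\ell H^{t'}_{\ell-1,i}$ and $B_{\ell+1}\Delta^{t'}_{\ell+1,i}$ with $t'<t$; the latter are absent for $\ell=L$. Let $\cA_1^t$ be generated by the $Z^0_{1,i}$ and the $B_2\Delta^{t'}_{2,i}$ with $t'<t$.

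Put $\tilde x=(1,x)$ and $V=\R^m$ in the plain model. Put $\tilde x=x$ and $V=\1^\perp\subset\R^m$ in the centered model. Let $K$ be the Gram matrix of the $\tilde x_i$. The coordinate functionals of $\R^m$ are nonzero and pairwise nonproportional on $V$ and on $KV$. In the plain model this holds because the inputs are distinct, and in the centered model by admissibility.

Consequently, on an affine subspace whose direction contains $V$ or $KV$, no nontrivial combination of the functions $\sigma(z_i)$ is almost everywhere constant. The same holds for the functions $\1\{z_i>0\}$. In both cases only the $i$th function is singular at a generic point of $\{z_i=0\}$. We refer to this fact as $(*)$.

Call a family of $m$ variables at time $t$ \emph{new} if it is linearly independent modulo the span of the same family at earlier times. We prove by induction that $(H^t_{1,i})_i$ is new and that $O_t=\{Z^t_{1,i}>0\text{ for all }i\}$ has positive probability. At $t=0$ both follow from $(*)$ and the fact that $(Z^0_{1,i})_i$ is Gaussian with support $\ran K\ni\1$. Assume both at a time $t<T$.

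\emph{Forward pass.} Suppose $(H^t_{\ell-1,i})_i$ is new. By \eqref{eq:Zrep}, the vector $(Z^t_{\ell,i})_i$ is, given $\cA_\ell^t$, Gaussian with support $V$. By $(*)$, no nontrivial combination of the $H^t_{\ell,i}$ is $\cA_\ell^t$-measurable. So this family is new, and the argument continues up to $\ell=L$.

\emph{Backward pass.} The variable $a^t$ is $\cA_L^t$-measurable. It is nonzero, because $a^t-a^0$ is a combination of earlier features, and the latest nontrivial block of such a combination cannot be cancelled by earlier blocks or by $a^0$. Since $\Delta^t_{L,i}=\check r^t_ia^t\1\{Z^t_{L,i}>0\}$ and $\check r_i^t\ne0$, fact $(*)$ shows that $(\Delta^t_{L,i})_i$ is new.

Suppose $(\Delta^t_{\ell+1,i})_i$ is new. By \eqref{eq:Grep}, given $\cA_\ell^t$ and the current forward variables, $(G^t_{\ell,i})_i$ is Gaussian with support $V$. For $\ell\ge2$, the $i$th gate is the only open one with positive probability. On that event, $\sum_qc_q\Delta^t_{\ell,q}$ has positive conditional variance unless $c_i=0$. Thus $(\Delta^t_{\ell,i})_i$ is new. Descending to the first layer, we find that $(G^t_{1,i})_i$ is, given $\cA_1^t$, Gaussian with support $V$.

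\emph{First-layer update.} We have
\begin{equation}\label{eq:first}
Z_1^{t+1}(x)=Z_1^t(x)+\frac\eta m\sum_i(\tilde x\cdot\tilde x_i)\,G^t_{1,i}\1\{Z^t_{1,i}>0\}.
\end{equation}
On $O_t$, the vector $(Z^{t+1}_{1,i})_i$ is therefore conditionally Gaussian with support $(Z^t_{1,i})_i+KV$. This support contains a positive vector, so $\Pp(O_{t+1})>0$. By $(*)$, the family $(H^{t+1}_{1,i})_i$ is new. This closes the induction and proves (i).

For (ii), suppose first that $\tilde x$ is outside the span of the $\tilde x_i$. Then $Z_1^T(x)$ is a nondegenerate Gaussian given $\cA_1^{T+1}$. By \eqref{eq:Zrep}, $Z^T_{\ell+1}(x)$ is Gaussian given $\cA_{\ell+1}^{T+1}$, with
\begin{equation}\label{eq:varlower}
\Var\big(Z^T_{\ell+1}(x)\mid\cA^{T+1}_{\ell+1}\big)\ge\gamma_{\ell+1}\,\E\Var\big(\sigma(Z^T_\ell(x))\mid\cA_\ell^{T+1}\big).
\end{equation}
These variances are positive by induction, and (ii) follows.

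Otherwise we are in the plain model. The case $T=0$ is immediate. For $T\ge1$, \eqref{eq:first} shows that on $O_{T-1}$ the variable $Z_1^T(x)$ is a nondegenerate Gaussian given $\cA_1^{T-1}$. This proves (ii) in the first layer. If (ii) holds in layer $\ell-1$, then $Z^T_\ell(x)$ is a nondegenerate Gaussian given $\cA_\ell^T$, so it holds in layer $\ell$.

Statement (iv) follows from (ii), \eqref{eq:Zrep} and compactness, with the $\sigma$-field $\cA_\ell^T$. The conditional laws found above give (iii) for $\ell\ge2$. In the first layer, $Z_1^0(x)$ has no atoms. Given $\cA_1^t$ and $Z_1^0(x)$, the increment in \eqref{eq:first} is a linear functional of a Gaussian vector with support $V$. It is therefore either zero or a nondegenerate Gaussian, and it creates no atoms.
\end{proof}

Proposition~\ref{prop:propagation} is a version of the master theorem of \cite{Y,YH}. We include a proof that covers discontinuous gates and random coefficients together.

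\begin{proof}[Proof of Proposition~\ref{prop:propagation}]
The columns of $W_1^0$, the biases and $a^0$ converge by the law of large numbers. All other vectors arise from finitely many operations of three kinds:
\begin{enumerate}
\item[(a)] a linear combination whose coefficients are continuous functions of earlier inner products and of $b^0_{\rm out}$;
\item[(b)] one of the coordinatewise maps $z\mapsto\sigma(z)$ and $(g,z)\mapsto g\1\{z>0\}$;
\item[(c)] multiplication by some $W_\ell^0$, $\ell\ge2$, or by its adjoint.
\end{enumerate}
For each vector $v$ we construct a surrogate $\hat v$ with $\|v-\hat v\|\to0$ in probability. For each $\ell$ we also keep orthonormal lists $(e_q)$ and $(e'_q)$ of vectors to which $W_\ell^0$ and its adjoint have been applied. We maintain three properties. Surrogates and list entries are functions of the initial vectors and of the earlier products. All these vectors converge jointly to their counterparts, which we call $E_q,E_q'$ for the list entries. The counterparts depend on the groups containing $\ran F_\ell$ and $\ran B_\ell$ only through the $F_\ell E_q$ and $B_\ell E_q'$.

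In case (a), use the limiting coefficients. In case (b), apply the same map to the surrogates. It has linear growth and is almost surely continuous at the limit by Proposition~\ref{prop:nondeg}(iii). The continuous mapping theorem, applied to the joint empirical law of the vectors and their surrogates, gives both convergence and closeness.

In case (c), consider $W_\ell^0\hat v$; the adjoint is symmetric. The image of the projection of $\hat v$ onto $\spn\{e_q\}$ is a combination of known products. If the remainder has limit zero, discard it, using the bound on $\|W_\ell^0\|_{\rm op}$. Otherwise normalize it to a new list entry $e$, with limit $E$. As in Proposition~\ref{prop:kr},
\[
W_\ell^0e=\sum_q\langle(W_\ell^0)^*e_q',e\rangle e_q'+\sqrt{\gamma_\ell}\,P^\perp\zeta
\]
in conditional law. Here $\zeta$ is an independent standard Gaussian vector and $P$ projects onto $\spn\{e'_q\}$, so $\|P\zeta\|\to0$.

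In the infinite-width network, $F_\ell E$ is standard Gaussian and independent of all elements of $\sH_\ell$ constructed so far. Also $B_\ell^*E\in\spn\{E_q'\}$ by \eqref{eq:span}. Hence
\[
W_\ell^0E=\sum_q\langle(W_\ell^0)^*E_q',E\rangle E_q'+\sqrt{\gamma_\ell}\,F_\ell E .
\]
The coefficients in the first display converge to those in the second. The conditional law of large numbers for $\zeta$ completes the induction.
\end{proof}

See \cite{CG} for a general result of the next kind, valid for almost every step size.

\begin{proof}[Proof of Lemma~\ref{lem:ac}]
Freeze the gates at the training inputs to any one of the finitely many patterns. The update map is then real analytic on the whole parameter space. It suffices to find one point where its Jacobian is invertible, since the map is then a local diffeomorphism almost everywhere and preimages of null sets are null.

Set $b_{\rm out}=c$ and all other parameters to zero. Since $L\ge2$, the only quadratic terms of the frozen output at this point are multiples of $a_jb_{L,j}$. The Jacobian determinant is
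\[
(1+\eta\,\partial_c\bar r)\prod_j(1-k_j(c)^2),\qquad k_j(c)=\frac\eta m\sum_{i\in A_j}r_i(c),
\]
where $A_j$ is the set of inputs at which gate $(L,j)$ is open. The first factor tends to one as $c\to\infty$. Each $r_i$ is strictly decreasing in $c$, so each $k_j$ is zero or strictly monotone. The determinant is therefore nonzero for some $c$.
\end{proof}

\section{Proof of Theorem \ref{thm:kd}: higher dimensions}

By \cite[Propositions C.1 and C.4]{OH}, the following holds for almost every parameter vector. Distinct activation boundaries in $D$ meet in dimension at most $k-2$. Up to an $\mathcal H^{k-1}$-null set, the kink set consists of switching facets, and it includes every facet with an active path to the output. By Lemma~\ref{lem:ac} this applies after training. With probability tending to one, every layer has an active neuron at every point of $D$. All facets are then visible, and the activation regions are the affine regions.

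\emph{Kink measure.} On this event, Crofton's formula gives
\[
\mathcal H^{k-1}(\mathcal R_n(D))=\sum_\ell\int N_\ell(D\cap\mathfrak l)\dd\mathfrak l .
\]
The event \eqref{eq:good} serves all chords of $D$. The expectation in \eqref{eq:L1} is bounded uniformly over the chords by \eqref{eq:smoothing}, and $N_1\le n$. Dominated convergence proves the first assertion.

\emph{Upper bound.} An \emph{$\ell$-stratum} is a nonempty set obtained by fixing a relatively open face of $D$ and the signs, in $\{+,0,-\}$, of all preactivations up to layer $\ell$. It is a relatively open convex polytope. Let $\mathcal V_e^\ell$ be the total $\mathcal H^e$ measure of the $e$-dimensional $\ell$-strata. The first layer is a hyperplane arrangement, so $\mathcal V_e^1\le Cn^{k-e}$.

Let $A$ be an $(\ell-1)$-stratum and let $J$ be a set of $q$ neurons in layer $\ell$. Almost surely, the affine map $z_J|_A$ has rank $q$ or has no zero. Indeed, when all other parameters are fixed, the biases $b_{\ell,J}$ violating this lie in a proper affine subspace. In particular, at most $k$ preactivations vanish at any point of $D$.

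Let $\ell\ge2$ and $\dim A=e+q$, and work on the event \eqref{eq:good}. Given $\cF_{\ell-1}$, the vector $z_J(x)$ has covariance $\gamma_\ell\|\psi(x)\|^2(I_q-(P_\ell)_{JJ})$, which is bounded below. The centered parts of the gradients $\nabla_Az_j$ have bounded variance. Gaussian regression gives, for every $u\in\R^q$,
\[
p_{z_J(x)}(u)\,\E\Big[\prod_{j\in J}|\nabla_Az_j|\;\Big|\;z_J(x)=u,\ \cF_{\ell-1}\Big]\le C\prod_{j\in J}(1+|\nabla_AM_j|),
\]
because the density absorbs the polynomial growth of the conditional moments.

The product of the gradient norms bounds the Jacobian of $z_J|_A$. Apply the coarea formula to the levels in a small ball around zero, and let the ball shrink. Fatou's lemma gives
\[
\E\big[\mathcal H^e(A\cap\{z_J=0\})\mid\cF_{\ell-1}\big]\le C\,\mathcal H^{e+q}(A)\prod_{j\in J}(1+|\nabla_AM_j|).
\]
The operator bounds in \eqref{eq:good} give $\sum_j|\nabla_AM_j|\le Cn$. Summing over $J$ and $A$, we get
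\[
\E[\mathcal V_e^\ell\mid\cF_{\ell-1}]\le C\sum_{q=0}^{k-e}n^q\,\mathcal V^{\ell-1}_{e+q}.
\]
By induction and Markov's inequality, $\mathcal V_0^L=O_\Pp(n^k)$. Each region has a vertex, and at most $2^k$ regions meet at a vertex. Hence $X_n=O_\Pp(n^k)$.

\emph{Lower bound.} The bias and weights of a limiting first-layer neuron have full support in $\R^{d+1}$. To see this, note that their component orthogonal to the $\tilde x_i$ never changes and has full support given $O_0$. On $O_t$, the next update has full conditional support in the span of the $\tilde x_i$, by \eqref{eq:first}.

Thus, with positive probability, $k$ independent limiting hyperplanes meet transversally in the interior of $D$. This is an open condition. By Proposition~\ref{prop:propagation}, with probability tending to one, the first-layer arrangement has at least $cn^k$ interior vertices, and they are simple. For a generic linear height function, each of them is the lowest point of a different cell. Therefore $X_n\ge cn^k$. \qed

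\section{Proof of Theorem \ref{thm:redistribution}: redistribution}

The theorem follows from two propositions.

\begin{proposition}[Gaussian limit]\label{prop:gaussian}
Fix $t$. With probability tending to one over the data, the segments \eqref{eq:segments} are admissible. Along them, the infinite-width preactivations and their slopes converge to those of \eqref{eq:solution}, and the switch intensities converge boundedly to \eqref{eq:gaussian-kr}. The same holds for the segment $\mu+\xi+s\xi'$, with $\omega=1$ and $Y_1=\zeta_0+s\zeta_1$. On the within-class and between-class segments, $Y_\ell(0)$ and $Y_\ell(1)$ are independent with variance $\nu_\ell\in(0,1]$.
\end{proposition}

\begin{proposition}[Growth of the signal]\label{prop:growth}
Under \eqref{eq:linear}, each $p_\ell$ strictly increases at every step. Moreover, $p_{\ell+1}\ge p_\ell/2$, with equality at $t=0$. As $t\to\infty$, we have $\sqrt{p_\ell}\sim2|\mu|\lambda_t^\ell$.
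\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:redistribution}]
Convergence of the counts follows from Appendix~\ref{app:1d} and Proposition~\ref{prop:gaussian}. When $\omega$ is constant, \eqref{eq:solution} gives
\begin{equation}\label{eq:speed}
Z'_{\ell+1}=\sqrt2\,F_{\ell+1}\big(Z_\ell'\1\{Z_\ell>0\}\big),\qquad\text{so}\qquad \|Z'_{\ell+1}\|=\|Z_\ell'\| .
\end{equation}

\emph{Part} (i). The endpoint values have correlation $\pm\cos\vartheta_\ell$, which gives the two fractions. Write \eqref{eq:nu} as $\nu_{\ell+1}=\Psi(p_\ell,\nu_\ell)$. The function $\Psi$ is homogeneous of degree one, and
\[
\partial_\nu\Psi=1-\frac{\sin\vartheta}\pi>0,\qquad \partial_p\Psi=\frac{\vartheta-\sin\vartheta}\pi\ge0 .
\]
By Proposition~\ref{prop:growth},
\[
\nu_{\ell+1}/p_{\ell+1}\le2\Psi(1,\nu_\ell/p_\ell),
\]
with equality at $t=0$. For $t\ge1$ the ratio $\nu_1/p_1$ is below its initial value. By induction, so is every $\nu_\ell/p_\ell$, and hence every $\vartheta_\ell$.

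On the segment $\mu+\xi+s\xi'$, induction with \eqref{eq:speed} shows that $Z_\ell'(0)$ has norm one and is independent of $(u_\ell,Y_\ell(0))$. The intensity at $s=0$ is thus $\pi^{-1}(p_\ell+\nu_\ell)^{-1/2}$. It strictly decreases, because each $p_\ell$ strictly increases and $\Psi$ is monotone.

\emph{Within-class segments.} Write $\lambda=\lambda_t$. By \eqref{eq:speed}, $\|Y_\ell'\|=\sqrt2$, so $\|Y_\ell\|\le1+\sqrt2$. Thus $\|Z_\ell\|^2=p_\ell+O(1)$ and $\langle Z_\ell,Z_\ell'\rangle=O(1)$. Formula \eqref{eq:gaussian-kr} gives $\mathsf w_\ell\sim\sqrt2/(\pi\sqrt{p_\ell})$, as claimed.

\emph{Control segments.} On all three segments, induction in \eqref{eq:solution} gives
\begin{equation}\label{eq:Ybound}
\|Y_\ell\|+\|Y_\ell'\|=O(\lambda^{\ell-1}).
\end{equation}
Since $0\le\alpha_\ell(u)-|u|\le1$, at every point with $\omega(s)=0$ we have, for $\ell\ge2$,
\begin{equation}\label{eq:Ymid}
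Y_\ell=-2^{-1/2}F_\ell|u_{\ell-1}|+O(\lambda^{\ell-2}),\qquad \|Y_\ell\|\sim\sqrt2\,|\mu|\lambda^{\ell-1}.
\end{equation}
On the control, $Z_1=Y_1$ has independent endpoint values, so $\mathsf c_1=1/2$. Let $\ell\ge2$. By \eqref{eq:speed}, \eqref{eq:Ymid} and the independence of $u_{\ell-1}$ and $Y_{\ell-1}$,
\[
\frac{|\langle Z_\ell,Z_\ell'\rangle|}{\|Z_\ell\|}=\frac2{\sqrt\pi}\Big|\E\big[Y'_{\ell-1}\1\{Y_{\ell-1}>0\}\big]\Big|+o(1)\le\frac2\pi+o(1).
\]
This stays below $\|Z_\ell'\|=\sqrt2$ by a fixed margin. Hence $\rho_\ell\asymp1/\|Z_\ell\|\asymp\lambda^{-(\ell-1)}$, uniformly in $s$.

\emph{Between-class segments.} Here $Z_\ell'=-2u_\ell+Y_\ell'$, so
\[
\rho_\ell=\frac{\big(p_\ell\|\omega Y_\ell'+2Y_\ell\|^2+\|Y_\ell\|^2\|Y_\ell'\|^2-\langle Y_\ell,Y_\ell'\rangle^2\big)^{1/2}}{\pi\,(p_\ell\omega^2+\|Y_\ell\|^2)} .
\]
Let $\varrho=\lim\lambda^{1-\ell}\|Y_\ell(1/2)\|$. It equals $2^{-1/2}$ for $\ell=1$ and $\sqrt2|\mu|$ for $\ell\ge2$. Substitute $v=\lambda(1-2s)$. By \eqref{eq:Ybound},
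\[
\lambda^{1-\ell}\|Y_\ell(s)\|=\varrho+o(1)+O(|v|/\lambda).
\]
The density $\rho_\ell/(2\lambda)$ in the variable $v$ is therefore at most $C/(1+v^2)$, and it converges pointwise to
\[
\frac{2|\mu|\varrho}{\pi(4|\mu|^2v^2+\varrho^2)} .
\]
This is the Cauchy density of scale $\varrho/(2|\mu|)$. Dominated convergence proves (iii) and $\mathsf b_\ell\to1$.
\end{proof}

\subsection{Proof of the two propositions}
A \emph{word} is an element obtained from $w^0$ or $a^0$ by applying finitely many of the maps $F_\ell,B_\ell$ with $\ell\ge2$. These maps are isometries, and their ranges within a layer are orthogonal to each other and to $w^0,a^0$. Distinct words in a layer are therefore orthonormal. The adjoints $F_\ell^*,B_\ell^*$ send a word to a word or to zero.

Let $\cL_\ell\subset\sH_\ell$ be the closed span of the words. It consists of jointly Gaussian variables. In the word basis, all entries of $w^0$, $a^0$ and $W_\ell^0$ are nonnegative. Put $v_L=a$ and $v_{\ell-1}=\frac12W_\ell^*v_\ell$. Then
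\begin{equation}\label{eq:gradPhi}
\nabla_w\Phi=\tfrac12|\mu|v_1,\qquad \nabla_{W_\ell}\Phi=\tfrac14v_\ell\otimes u_{\ell-1},\qquad \nabla_a\Phi=\tfrac12u_L .
\end{equation}
So $u_\ell,v_\ell\in\cL_\ell$ at all times. Along \eqref{eq:linear} we therefore have
\begin{equation}\label{eq:sector}
\begin{aligned}
W_{\ell+1}X&=\sqrt2\,F_{\ell+1}X\perp\cL_{\ell+1}&&\text{if }X\perp\cL_\ell+\ran B_{\ell+1},\\
W_\ell^*X&=\sqrt2\,B_\ell X\perp\cL_{\ell-1}&&\text{if }X\perp\cL_\ell+\ran F_\ell .
\end{aligned}
\end{equation}
Both hypotheses hold if $X$ is \emph{even}, that is, invariant under changing the signs of all Gaussian coordinates.

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Gaussian concentration gives, in probability,
\[
\bar y\to0,\qquad \max_i|\xi_i\cdot\mu|\to0,\qquad \max_{i,q}|\xi_i\cdot\xi_q-\1\{i=q\}|\to0,
\]
also with $\xi,\xi'$ included. Since $m\le d/2$, with probability tending to one all four segments have squared distance at least $1/5$ from the span of the inputs. Almost surely, $K$ is invertible and $K^{-1}\1$ has no zero entry. We may thus work along a deterministic sequence of data with these properties.

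The laws in the infinite-width network do not depend on the choice of $F_1$. We choose it to send the Gram--Schmidt orthonormalization of $\mu,\xi,\xi'$ to fixed elements $w^0,\zeta_0,\zeta_1$. Below, $o(1)$ refers to the $L^2$ norm, uniformly in $i$.

We prove by induction on $t$ that the parameters differ by $o(1)$ in operator norm from those of \eqref{eq:linear}. Here the first layer of the linear network is identified with $F_1+(w^t-w^0)\mu^{\mathsf T}/|\mu|$. Assume this at the current time.

Call a family $(X_i)$ \emph{white with variance $\nu$} if $\max_{i,q}|\langle X_i,X_q\rangle-\nu\1\{i=q\}|\to0$. Averages of a white family tend to zero. This remains true after inserting signs or tensoring with a bounded family, as one sees by expanding the squared norm.

\emph{Forward pass.} We show that
\[
Z_{\ell,i}=y_iu_\ell+Y_{\ell,i}+o(1),
\]
where the $Y_{\ell,i}$ lie in $\ran F_\ell$, are orthogonal to $\cL_\ell$, and are white with variance $\nu_\ell$. For $\ell=1$, apply $F_1$ to the component of $\xi_i$ orthogonal to $\mu$. Given the claim in layer $\ell$, put
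\[
X_i=\tfrac12\big(Y_{\ell,i}+|y_iu_\ell+Y_{\ell,i}|-\alpha_\ell(u_\ell)\big),
\]
so that $H_{\ell,i}=\frac12y_iu_\ell+\frac12\alpha_\ell(u_\ell)+X_i+o(1)$.

For $i\ne q$, the Gaussian triple $(u_\ell,Y_{\ell,i},Y_{\ell,q})$ has independent components in the limit, uniformly in $i,q$. Under the limiting law, $X_i$ has conditional mean zero given $u_\ell$. So $(X_i)$ is white, with variance $\E\Var(\sigma(u_\ell+\sqrt{\nu_\ell}\zeta)\mid u_\ell)$. For centered Gaussians $A,A'$ of variance one and correlation $\cos\vartheta$,
\[
2\E[\sigma(A)\sigma(A')]=\pi^{-1}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).
\]
This identifies the variance as $\nu_{\ell+1}/2$, and \eqref{eq:nu} gives $0<\nu_{\ell+1}\le\nu_\ell$.

Centering now gives $\check H_{\ell,i}=\frac12y_iu_\ell+X_i+o(1)$. The variable $X_i$ is the sum of $Y_{\ell,i}/2$ and an even variable. So \eqref{eq:sector} proves the claim in the next layer, with $Y_{\ell+1,i}=\sqrt2F_{\ell+1}X_i$. At the top we get $f(x_i)=y_i\Phi+o(1)$. Both $r_i$ and $\check r_i$ equal $\tau_ty_i+o(1)$.

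\emph{Backward pass.} We show that
\[
G_{\ell,i}=\tau_ty_i(v_\ell+U_{\ell,i})+o(1),
\]
where $U_{L,i}=0$ and, for $\ell<L$, the $U_{\ell,i}$ are white, lie in $\ran B_{\ell+1}$, and are orthogonal to $\cL_\ell$. The case $\ell=L$ is clear. Given the claim in layer $\ell$, put
\[
\widetilde X_i=\tfrac12\big(U_{\ell,i}+(v_\ell+U_{\ell,i})\sgn(y_iu_\ell+Y_{\ell,i})-y_iv_\ell\,\alpha_\ell'(u_\ell)\big).
\]
The Gaussian variables $y_iu_\ell+Y_{\ell,i}$ have variance bounded below, so an $o(1)$ error changes their signs with vanishing probability. Hence
\[
\Delta_{\ell,i}=\tau_ty_i\big(\tfrac12v_\ell+\widetilde X_i\big)+\tfrac12\tau_tv_\ell\alpha_\ell'(u_\ell)+o(1).
\]
Under the limiting law, $\widetilde X_i$ has conditional mean zero given $(u_\ell,v_\ell)$, and different indices are conditionally independent. Changing the signs of $u_\ell,v_\ell,U_{\ell,i}$ shows that its variance does not depend on $y_i$. So $(\widetilde X_i)$ is white, and
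\[
\check\Delta_{\ell,i}=\tau_ty_i\big(\tfrac12v_\ell+\widetilde X_i\big)+o(1).
\]
The variable $\widetilde X_i$ is the sum of $U_{\ell,i}/2$ and an even variable. For $\ell\ge2$, \eqref{eq:sector} proves the claim one layer down, with $U_{\ell-1,i}=\sqrt2B_\ell\widetilde X_i$.

\emph{Update.} In the middle sum of \eqref{eq:step} we may replace $\Delta$ by $\check\Delta$. All terms containing a white factor vanish in the limit. The three increments become
\[
\tfrac12\eta\tau_tv_1\mu^{\mathsf T},\qquad \tfrac14\eta\tau_t\,v_\ell\otimes u_{\ell-1},\qquad \tfrac12\eta\tau_tu_L,
\]
up to $o(1)$. They agree with \eqref{eq:gradPhi}, which closes the induction. Since $\check r_i=\tau_ty_i+o(1)$, the segments are eventually admissible.

\emph{Held-out segments.} We have shown that $\bar H_\ell=\frac12\alpha_\ell(u_\ell)+o(1)$. The forward computation at $x(s)$ therefore gives \eqref{eq:solution} in $L^2$. At the endpoints it is the computation for two further samples, which proves the assertion about $Y_\ell(0)$ and $Y_\ell(1)$.

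The first-layer conditional variance is at least $1/5$ on the segments, and all $L^2$ norms are bounded. By \eqref{eq:varlower} and Chebyshev's inequality for the conditional means, the conditional variances in all layers are bounded below uniformly in $m$, $d$ and $s$. The limiting values are thus nondegenerate Gaussians, so the gates and the slopes converge as well. Lemma~\ref{lem:rice} gives bounded convergence of the intensities. For a centered Gaussian pair, $\cK$ equals \eqref{eq:gaussian-kr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
By \eqref{eq:gradPhi}, all entries of $\theta^t$ in the word basis are nonnegative and nondecreasing in $t$. The same holds for $u_\ell$ and $v_\ell$. Since $v_1^0\ne0$, the vector $w$ changes at every step. Entrywise we have $W_\ell\ge\sqrt2F_\ell$. This gives the strict increase of $p_\ell$ and the bound $p_{\ell+1}\ge p_\ell/2$. Equality holds at $t=0$, because $B_{\ell+1}^*u_\ell^0=0$.

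Write $\Phi_t=\Phi(\theta^t)$ and $d_t=\|\theta^{t+1}-\theta^t\|$. Then $\Phi_0=0$ and $\|\nabla\Phi_t\|\ge\|\nabla\Phi_0\|=:c>0$. Since $\Phi$ is multilinear and all entries and increments are nonnegative,
\[
\Phi_{t+1}-\Phi_t\ge\|\nabla\Phi_t\|\,d_t\ge c\,d_t\ge\tfrac12\eta c^2e^{-\Phi_t}.
\]
It follows that $e^{\Phi_t}\ge\eta c^2t/2$ and $\|\theta^t-\theta^0\|\le\Phi_t/c$. The second bound gives
\[
d_t\le Ce^{-\Phi_t}(1+\Phi_t)^L,\qquad \Phi_{t+1}-\Phi_t\le Ce^{-\Phi_t}(1+\Phi_t)^{2L}.
\]
Thus $\sum_td_t^2<\infty$. Also $e^{(1-\varepsilon)\Phi_t}$ has bounded increments for every $\varepsilon\in(0,1)$. Hence $\Phi_t\sim\log t$.

Regard $T_1=w$, $T_\ell=W_\ell$ and $T_{L+1}=\langle a,\cdot\rangle$ as operators. The chain rule gives $T_{\ell+1}^*\nabla_{T_{\ell+1}}\Phi=(\nabla_{T_\ell}\Phi)T_\ell^*$. The first-order terms in the increment of
\[
T_{\ell+1}^*T_{\ell+1}-T_\ell T_\ell^*
\]
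therefore cancel. This operator changes by at most $d_t^2$ per step, so it stays bounded.

With $\Lambda=\|w\|$, we get $\|T_\ell\|^2_{\rm op}=\Lambda^2+O(1)$, and $\Lambda\to\infty$ because $\Phi_t\to\infty$. In the product $T_1^*\cdots T_\ell^*T_\ell\cdots T_1$, replace each factor $T_q^*T_q$ by $T_{q-1}T_{q-1}^*$, successively for $q=\ell,\dots,2$. Each replacement costs $O(\Lambda^{2\ell-2})$, so
\[
\|T_\ell\cdots T_1\|^2=\Lambda^{2\ell}+O(\Lambda^{2\ell-2})\qquad(1\le\ell\le L+1).
\]
Hence $\sqrt{p_\ell}\sim2|\mu|(\Lambda/2)^\ell$ and $\Phi_t\sim2|\mu|(\Lambda/2)^{L+1}$. Together with $\Phi_t\sim\log t$, this gives $\Lambda/2\sim\lambda_t$.
\end{proof}

\end{document}
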